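\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{algorithm,algcompatible}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf A randomized algorithm for rounding the Hadamard product of two tensor trains in time nearly cubic in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the fixed TT-rank and fixed precision problems for Hadamard (entrywise) products of tensors in the tensor train (TT) format. When two factors and the target have TT-ranks at most $R$, the algorithms with known error guarantees take time at least quartic in $R$, and the cubic algorithms are heuristic. Firstly, we give a randomized algorithm whose expected squared error, at the prescribed TT-rank, is at most $1+\eta$ times the TT-SVD bound plus $\epsilon^2$ times the squared norm of the product. For order $N$ and mode sizes at most $I$, it uses $O(N^2IR^2(R+N))$ operations in exact arithmetic, up to a fixed power of $\eta^{-1}\log(NR/(\eta\epsilon))$. No incoherence, spectral gap or initial guess is assumed. Secondly, we treat sums of products of a fixed number $p\geq2$ of factors. The exponent of $R$ is then $p+1$, or $p-2+\omega$ if matrices are multiplied with exponent $\omega$. Thirdly, we give a version for a prescribed tolerance. Finally, we prove conditional lower bounds that hold even when the product has rank one. Under the clique hypotheses, the exponent $p+1$ is optimal for combinatorial algorithms, and for two factors the exponent of matrix multiplication is optimal for all algorithms. Under the randomized strong exponential time hypothesis, no cubic algorithm has such a guarantee for four factors.
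\end{abstract}

\section{Introduction}
\label{sec1}

The tensor train (TT) decomposition \cite{oseledets2011} stores a tensor of order $N$, with mode sizes at most $I$ and TT-ranks at most $R$, in $O(NIR^2)$ numbers. Arithmetic in this format raises the ranks, so each operation is followed by an approximation step, called rounding. In the fixed TT-rank problem the ranks of the result are prescribed, and in the fixed precision problem its accuracy is.

A sum of two tensor trains can be rounded in $O(NIR^3)$ operations. The basic nonlinear operation, the Hadamard product, is much more expensive, because its exact ranks can be as large as $R^2$. Forming the product and rounding it takes $O(NIR^6)$ operations, and working with Gram matrices and the Kronecker structure of the cores takes $O(NIR^5)$. Such products dominate the cost of TT solvers for nonlinear problems, for example the Navier--Stokes equations \cite{gourianov2022}.

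Random projection is the standard way to accelerate TT approximation (cf.\ \cite{aldaas2023,aldaas2025,chewei2019,huber2017}). Che, Wei and Yan \cite{che2024} combined Gaussian and Khatri--Rao test matrices with the power scheme for both problems, aiming at the accuracy of TT-SVD for a lower cost. Structured test matrices of this kind can be applied to a Hadamard product without forming it (cf.\ \cite{kressner2017,sun2024}). Each test vector then costs $O(IR^3)$ operations per mode. Since there are at least as many test vectors as the target rank, the total is quartic in $R$. Moreover, Khatri--Rao test matrices can lose a factor exponential in $N$ \cite{camano2025}. The test matrices of Cazeaux {\it et al.} \cite{cazeaux2026} and Cama\~no {\it et al.} \cite{camano2026} remove this loss, at the price of a further factor $N$ in the cost.

TT-cross \cite{oseledets2010} suggests that cubic time may be possible: the entries of a product on a cross of size $R$ cost only $O(IR^3)$ operations per mode. The difficulty is to find a good cross among exponentially many indices. Multiplication algorithms with cubic scaling have been proposed by Michailidis {\it et al.} \cite{michailidis2024}, Meng {\it et al.} \cite{meng2026} and Ritter \cite{ritter2026}, the last two by interpolation. They perform well in experiments, but to our knowledge none has an error guarantee at this cost for general inputs. {\bf The first objective} of this paper is an algorithm that is nearly cubic in $R$ and essentially attains the error bound of TT-SVD on every input.

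Interpolation methods apply formally to any entrywise function of several tensor trains, still at cubic cost. {\bf The second objective} is to determine how the cost of a reliable algorithm must depend on the number of factors.

We obtain the following results. Operations are counted in exact real arithmetic, $0<\eta,\epsilon\leq1/2$, and $\widetilde O$ hides a fixed power of $\kappa=\eta^{-1}\log(NR/(\eta\epsilon))$.
\begin{enumerate}
\item Let $\ten A$ be the Hadamard product of two tensor trains with ranks at most $R$, and let $\mu_1,\dots,\mu_{N-1}\leq R$. Algorithm \ref{alg2} uses $\widetilde O(N^2IR^2(R+N))$ operations and returns $\ten B$, of TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$, with
\begin{equation}\label{main}
\E\|\ten A-\ten B\|_F^2\leq(1+\eta)\sum_{n=1}^{N-1}\Delta_{\mu_n+1}(\m A_{([n])})^2+\epsilon^2\|\ten A\|_F^2 .
\end{equation}
The sum is the usual TT-SVD bound, formed from the singular value tails of the unfoldings (Theorems \ref{thm:cost} and \ref{thm:main}).
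\item The bound (\ref{main}) also holds for a sum of $M$ products of $p$ factors, where $p\geq2$ is fixed. If matrices are multiplied with exponent $\omega\in(2,3]$, the cost is $\widetilde O(MN^2I(R^{p-2+\omega}+NR^p))$. Neither the individual terms nor the partial products have to be compressible.
\item Given a tolerance $\epsilon$ instead of a TT-rank, we meet it with high probability. The output ranks do not exceed the least uniform rank $r_\epsilon$ whose TT-SVD bound is at most $(1-\eta)\epsilon^2\|\ten A\|_F^2$, and the cost is as above with $\max\{R,r_\epsilon\}$ in place of $R$ (Theorem \ref{thm:precision}).
\item Under the clique hypotheses, the exponent $p+1$ is optimal for combinatorial algorithms, and for $p=2$ no algorithm beats the exponent of matrix multiplication. Under the randomized strong exponential time hypothesis, no algorithm has an exponent below $p$ (Corollary \ref{cor:lower}).
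\end{enumerate}

The saving comes from a change in the role of the random projections. They are used only to decide which entries to read, and $\widetilde O(N)$ of them per mode suffice for this. The $\widetilde O(R)$ test vectors that determine the cores are coordinate vectors, on which the factors of the product can be evaluated separately.

Several ingredients are known. Drawing a multi-index one mode at a time with the help of a sketch appears in \cite{malik2022,song2019,woodruff2020}. Woodruff and Zandieh \cite{woodruff2020} combine it with the halving of a ridge parameter (cf.\ \cite{kapralov2017}), for Khatri--Rao matrices that are exponentially large in one dimension. Ridge leverage scores preserve projection costs by \cite{cohen2017}, regression on sampled rows is analyzed in \cite{drineas2008}, and row and column samples are combined in \cite{muscowoodruff2017}. Bisection of the modes is used in the analysis of TT-cross in \cite{savostyanov2014}. The new difficulty here is that both dimensions of an unfolding are exponentially large, and that even an orthogonal projection onto $R$ computed basis vectors has quartic cost when done in the usual way. Algorithms \ref{alg1} and \ref{alg2} are arranged so that no such projection of the product is needed.

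\subsection{Notations and organization}

Vectors, matrices and tensors are written as $\m x$, $\m X$ and $\ten X$. The symbols $*$, $\otimes$ and $\odot$ stand for the Hadamard, Kronecker and Khatri--Rao products. We write $\preceq$ for the positive semidefinite order, $\m X^\dagger$ for the pseudoinverse, and $x_+=\max\{x,0\}$. The singular value tail of a matrix is
\[
\Delta_{k+1}(\m X)=\Big(\sum_{i>k}\sigma_i(\m X)^2\Big)^{1/2}.
\]
Multi-indices are ordered lexicographically, and $N\geq2$.

An operation is an arithmetic operation, a square root or a comparison of real numbers, or the generation of a uniform or Gaussian random number. We fix $\omega\in(2,3]$ such that $n\times n$ matrices are multiplied in $O(n^\omega)$ operations; classical multiplication gives $\omega=3$. Inversion and Cholesky factorization then cost $O(n^\omega)$, and the Householder QR factorization of an $n'\times n$ matrix with $n'\geq n$ costs $O(n'n^{\omega-1})$ (cf.\ \cite{bunch1974,demmel2007}). Implied constants may depend on $p$ and $\omega$.

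Section \ref{sec2} collects the preliminaries. Section \ref{sec3} presents the algorithm for the fixed TT-rank problem and counts its operations, and Section \ref{sec4} proves (\ref{main}). The fixed precision problem is treated in Section \ref{sec5} and the lower bounds in Section \ref{sec6}. Section \ref{sec7} concludes.

\section{Preliminaries}
\label{sec2}

\subsection{TT decomposition and Hadamard products}

A tensor $\ten X\in\mathbb R^{I_1\times\dots\times I_N}$ has TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$ if
\[
\ten X(i_1,\dots,i_N)=\m X^{(1)}(i_1)\cdots\m X^{(N)}(i_N),\qquad \m X^{(n)}(i)\in\mathbb R^{\mu_{n-1}\times\mu_n},\quad\mu_0=\mu_N=1 .
\]
The matrices $\m X^{(n)}(i)$ form its $n$-th core. We call $(i_1,\dots,i_n)$ a prefix and $(i_{n+1},\dots,i_N)$ a suffix at the cut $n$. They index the rows and the columns of the unfolding $\m X_{([n])}$.

The squared error of TT-SVD is at most the sum in (\ref{main}) \cite{oseledets2011}. By the Eckart--Young theorem,
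\begin{equation}\label{quasi}
\sum_{n=1}^{N-1}\Delta_{\mu_n+1}(\m A_{([n])})^2\leq(N-1)\|\ten A-\ten A_{\rm best}\|_F^2,
\end{equation}
where $\ten A_{\rm best}$ is a best approximation of TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$.

Our input is a tensor
\begin{equation}\label{input}
\ten A=\sum_{k=1}^M\ten X_{k,1}*\ten X_{k,2}*\dots*\ten X_{k,p},\qquad p\geq2,
\end{equation}
where each $\ten X_{k,j}$ is given by its cores, with ranks at most $R$, and all $I_n\leq I$. The all-ones tensor has rank one, so (\ref{input}) includes every entrywise polynomial of degree at most $p$ in given tensor trains.

Let $\m Z_n(i)$ be block diagonal, with $k$-th block $\m X_{k,1}^{(n)}(i)\otimes\dots\otimes\m X_{k,p}^{(n)}(i)$, and let $\m 1\in\mathbb R^M$ be the all-ones vector. Then
\[
\ten A(i_1,\dots,i_N)=\big[\m 1^\top\m Z_1(i_1)\cdots\m Z_n(i_n)\big]\big[\m Z_{n+1}(i_{n+1})\cdots\m Z_N(i_N)\m 1\big].
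\]
The two brackets are the {\it left state} of the prefix and the {\it right state} of the suffix. Each consists of $M$ Kronecker products of $p$ vectors. We store these vectors and call the state {\it factored}. A linear combination of left states, or of right states, at one cut is stored as $MR^p$ numbers and is called a {\it full} state. To {\it advance} a state is to multiply it by the next matrix $\m Z_n(i)$. To {\it pair} a left state and a right state is to take their inner product.

\begin{lemma}\label{lem:states}
Let $s\leq\sigma R$, where $\sigma\geq1$. The following operation counts hold.
\begin{enumerate}
\item[{\rm(a)}] Advancing $s$ factored states by every value of the next index costs $O(\sigma MIR^\omega)$.
\item[{\rm(b)}] Pairing $s$ factored left states with $s$ factored right states, in all $s^2$ ways, costs $O(\sigma^2MR^\omega)$.
\item[{\rm(c)}] Advancing one full state by one value of the next index costs $O(MR^{p-2+\omega})$.
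\item[{\rm(d)}] Combining $s$ factored states into one full state, or pairing them with one full state, costs $O(\sigma MR^{p-2+\omega})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider one of the $M$ terms, and collect the $j$-th vectors of the factored states in $\m F_j\in\mathbb R^{R\times s}$. In (a), each $\m F_j$ is multiplied by $I$ matrices of size $R\times R$. In (b), we take the Hadamard product of $p$ matrices $\m F_j^\top\m F_j'$. Part (c) consists of $p$ products of an $R\times R$ matrix and an $R\times R^{p-1}$ matrix. In (d), the combination with coefficients $\m c$ is $\m F_1\operatorname{diag}(\m c)(\m F_2\odot\dots\odot\m F_p)^\top$. The pairings with a full state $\m Y\in\mathbb R^{R\times R^{p-1}}$ are the columnwise inner products of $\m F_1$ and $\m Y(\m F_2\odot\dots\odot\m F_p)$.
\end{proof}

Thus, for $p=2$, advancing $R$ factored states costs no more than advancing a single full state.

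\subsection{Sampling matrices and ridge leverage scores}

Let $\pi$ be a probability law on a finite index set. A {\it sampling matrix of size $s$ drawn from $\pi$} is a matrix $\m T$ with $s$ independent columns, each equal to $\m e_j/\sqrt{s\pi_j}$ with probability $\pi_j$. For every $\pi$,
\begin{equation}\label{unbiased}
\E\,\m T\m T^\top\preceq\m I .
\end{equation}

For a matrix $\m W$ with columns $\m w_j$ and for $\lambda>0$, the ridge leverage scores are
\[
\tau_j(\m W,\lambda)=\m w_j^\top(\m W\m W^\top+\lambda\m I)^{-1}\m w_j .
\]
They decrease with $\lambda$, and the SVD of $\m W$ gives
\begin{equation}\label{scores}
\tau_j(\m W,\lambda/2)\leq2\tau_j(\m W,\lambda),\qquad
\sum_j\tau_j(\m W,\lambda)\leq R+\Delta_{R+1}(\m W)^2/\lambda .
\end{equation}
We also use the ridge regression identity
\begin{equation}\label{ridge}
\m w^\top(\m C\m C^\top+\lambda\m I)^{-1}\m w=\min_{\m x}\big(\|\m x\|_2^2+\lambda^{-1}\|\m w-\m C\m x\|_2^2\big).
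\end{equation}

\section{A randomized algorithm for the fixed TT-rank problem}
\label{sec3}

\begin{problem}\label{prob1}
Given $\ten A$ as in {\rm(\ref{input})}, positive integers $\mu_1,\dots,\mu_{N-1}\leq R$ and $0<\eta,\epsilon\leq1/2$, compute the cores of a tensor $\ten B$ of TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$ that satisfies {\rm(\ref{main})}.
\end{problem}

Let $c_0$ and $c_1$ be sufficiently large absolute constants, and put
\begin{gather*}
\theta=\frac{\eta}{8(\lceil\log_2N\rceil+1)},\qquad
\zeta=\frac{\epsilon^2}{16N},\qquad
\delta=\Big(\frac{\theta\zeta}{R}\Big)^{c_0},\qquad\Lambda=\log(1/\delta),\\
\ell=\lceil c_1N\Lambda\rceil,\qquad\nu=\lceil\log_2(1/\delta)\rceil,\qquad\bar t=\lceil\log_2(8R/\zeta)\rceil .
\end{gather*}
With $s(D,\gamma)=\lceil18D\gamma^{-2}\log(16D/\delta)\rceil$, the sample sizes are
\[
s_1=s(240\nu R,1/2),\qquad s_2=s(12s_1,1/2),\qquad s_3=s\big(240\nu R(\bar t+1),\theta/12\big).
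\]
Note that $\theta\leq1/32$, that $\nu,\bar t=O(\Lambda)=O(\kappa)$, and that $s_1,s_2,s_3=O(\kappa^5R)$.

The algorithm works on weighted subtensors of $\ten A$. For $0\leq a<b\leq N$, a {\it block on $(a,b]$} is a tensor
\begin{equation}\label{block}
\ten W(\alpha,i_{a+1},\dots,i_b,\beta)=u_\alpha v_\beta\,\ten A(x_\alpha,i_{a+1},\dots,i_b,y_\beta).
\end{equation}
Here $(x_\alpha)$ is a list of prefixes at the cut $a$, $(y_\beta)$ is a list of suffixes at the cut $b$, and $u_\alpha,v_\beta$ are weights. A block is stored through its weights and the factored states of the two lists. The tensor $\ten A$ is a block on $(0,N]$ with lists of length one.

For $a<n\leq b$, let $\m W_n$ be the unfolding of $\ten W$ with rows $(\alpha,i_{a+1},\dots,i_n)$. If $a<m<b$ and $\m S,\m T$ are sampling matrices, then $\m W_m\m T$ is a block on $(a,m]$ and $\m S^\top\m W_m$ is a block on $(m,b]$.

\subsection{Sampling with a Gaussian guide}
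\label{sec:guide}

Let $\ten E\in\mathbb R^{J_1\times\dots\times J_L}$ with $L\leq N+2$, and let $1\leq n_0<L$. We want to draw a column of $\m E=\m E_{([n_0])}$ with probability roughly proportional to its squared norm.

Take independent matrices $\m G_1\in\mathbb R^{\ell\times J_1}$ and $\m G_n\in\mathbb R^{\ell\times\ell J_n}$, $2\leq n\leq L$, with independent $N(0,1/\ell)$ entries. Define
\[
\m\Gamma_1=\m G_1,\qquad\m\Gamma_n=\m G_n(\m\Gamma_{n-1}\otimes\m I_{J_n}).
\]
This is the Gaussian TT sketch of \cite{aldaas2023}; we call it a {\it guide}. For a suffix $z$ at the cut $n$, let $\m f_z$ be the corresponding column of $\m E_{([n])}$, and put $w(z)=\|\m\Gamma_n\m f_z\|_2^2$. For the empty suffix, $w(\emptyset)$ is the {\it guided estimate} of $\|\ten E\|_F^2$.

Start from $z=\emptyset$, and repeatedly replace $z$ by $(j,z)$ with probability
\begin{equation}\label{step}
\frac{w(j,z)}{w^+(z)},\qquad w^+(z)=\sum_{j'}w(j',z),
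\end{equation}
until the cut $n_0$ is reached. If $w^+(z)=0$, choose $j$ uniformly. For a fixed guide this defines a law on the columns of $\m E$, which we call a {\it guided column law}. Its value at any given column is the product of the step probabilities, so it can be evaluated exactly. Reversing the order of the modes defines a {\it guided row law}.

Each law and each estimate below uses a new, independent guide. All the draws from one law share that guide.

\subsection{Framework for selecting columns}

Algorithm \ref{alg1} selects columns of an unfolding $\m W$ of a block. It halves a ridge parameter at each stage. The columns $\m C$ from one stage are used, through (\ref{ridge}), to overestimate the scores at the next stage. The regression in (\ref{ridge}) has exponentially many rows, so it is solved on a row sample, which is found by an inner loop of the same kind.

\begin{algorithm}[htb]
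\caption{Column selection}
\label{alg1}
\begin{algorithmic}[1]
\STATEx {\bf Input:} An unfolding $\m W=\m W_m$ of a block on $(a,b]$, where $a<m<b$.
\STATEx {\bf Output:} A sampling matrix $\m T$ (or a zero column).
\STATE Let $\lambda_0$ be four times the guided estimate of $\|\m W\|_F^2$. If $\lambda_0=0$, return $\m T=\m 0$.
\STATE Put $\lambda_t=2^{-t}\lambda_0$, and let $\m C_0$ be a single zero column.
\FOR{$t=0,1,\dots,\bar t$}
\STATE Set $\m C=\m C_t$ and $\m H_0=\lambda_0\m I$.
\FOR{$u=0,1,\dots,t$}
\STATE Factor $\m H_u^{-1}=\m F\m F^\top$, and let $\rho_u$ be a guided row law of $\m C\m F$.
\STATE Draw $\m S$ of size $s_2$ from $\rho_u$, and set $\m H_{u+1}=\m C^\top\m S\m S^\top\m C+\lambda_{u+1}\m I$.
\ENDFOR
\FOR{$v=1,2,\dots,\nu$}
\STATE Draw $\m S$ of size $s_2$ from $\rho_t$, and set $\m K=(\m C^\top\m S\m S^\top\m C+\lambda_t\m I)^{-1}\m C^\top\m S$.
\STATE With $\m X_v=\m K\m S^\top\m W$, set up guided column laws of $\m X_v$ and of $\m W-\m C\m X_v$.
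\ENDFOR
\STATE Let $\pi^{(t)}$ be the average of these $2\nu$ laws.
\STATE Draw $\m T$ of size $s_1$ from $\pi^{(t)}$, and set $\m C_{t+1}=\m W\m T$.
\ENDFOR
\STATE Return $\m T$ of size $s_3$, drawn from the average of $\pi^{(0)},\dots,\pi^{(\bar t)}$.
\end{algorithmic}
\end{algorithm}

The matrices $\m C\m F$, $\m X_v$ and $\m W-\m C\m X_v$ are regarded as unfoldings of tensors, with the modes that they inherit from $\ten W$. They are never formed.

\subsection{Framework for the approximation}

Algorithm \ref{alg2} bisects the modes. It approximates the left half on sampled columns and the right half on sampled rows, and joins the two by regression. The output for a block is a tensor train whose first mode is the pair $(\alpha,i_{a+1})$ and whose last mode is $\beta$. Problem \ref{prob1} is solved by the call with $\ten W=\ten A$ and $\mu_N=1$.

\begin{algorithm}[htb]
\caption{TT approximation of a block with a given TT-rank}
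\label{alg2}
\begin{algorithmic}[1]
\STATEx {\bf Input:} A block $\ten W$ on $(a,b]$.
\STATEx {\bf Output:} A tensor train $\ten B$ with rank at most $\mu_n$ at each cut $a<n\leq b$.
\IF{$b=a+1$}
\STATE Evaluate $\m W_b$. Run the power scheme of Theorem \ref{thm:power} $\lceil\log(1/\zeta)\rceil$ times, with rank $\mu_b$ and accuracy $\theta/3$. Return the best approximation $\m Q\m Q^\top\m W_b$ found.
\ENDIF
\STATE Set $m=\lfloor(a+b)/2\rfloor$ and $\m W=\m W_m$. Obtain $\m T$ from Algorithm \ref{alg1}.
\STATE Apply Algorithm \ref{alg2} to the block $\m W\m T$. Write the result as a matrix $\m B_L\approx\m W\m T$.
\STATE Orthonormalize the cores of $\m B_L$ from left to right. This gives, in TT format, a matrix $\m U$ with $1\leq k\leq\mu_m$ orthonormal columns whose range contains that of $\m B_L$.
\STATE Draw $\m S$ of size $s_3$ from the law $\rho_i=\|\m U(i,:)\|_2^2/k$.
\STATE Apply Algorithm \ref{alg2} to the block $\m S^\top\m W$. Write the result as a matrix $\m B_R\approx\m S^\top\m W$.
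\STATE If $\m U^\top\m S\m S^\top\m U-(1-\theta)\m I$ is positive definite, return $\m U(\m S^\top\m U)^\dagger\m B_R$. Otherwise return zero.
\end{algorithmic}
\end{algorithm}

In the last step, $(\m S^\top\m U)^\dagger$ is absorbed into the first core of $\m B_R$, and the cores of $\m U$ are placed in front. The rank at the cut $m$ is then at most $k\leq\mu_m$, and no other rank increases.

\subsection{Computational complexity}

\begin{theorem}\label{thm:cost}
For the input of Problem {\rm\ref{prob1}}, every run of Algorithm {\rm\ref{alg2}} takes
\begin{equation}\label{cost}
O\big(\kappa^{c}MN^2I\,(R^{p-2+\omega}+NR^p)\big)
\end{equation}
operations, where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
All lists and samples have length $\widetilde O(R)$, and $\ell=\widetilde O(N)$. We count the work in one call on $(a,b]$, leaving out the recursive calls.

(a) {\it Setting up a guide.} For the block itself, applying $\m G_1$ to the mode $\alpha$ combines the weighted prefix states into $\ell$ full states. To pass one more mode, we advance these states by all values of the index and mix the results with the next Gaussian matrix. At each cut we thus hold $\ell$ full states, whose pairings with the weighted state of a suffix $z$ are the entries of $\m\Gamma\m f_z$, where $\m\Gamma$ is the guide at that cut. This also yields the guided estimate. The three other tensors are handled as follows.
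\begin{itemize}
\item For $\m X_v$, the matrix $\m G_1\m K$ combines the states of the rows selected by $\m S$ into $\ell$ full states at the cut $m$. We advance them to the right.
\item For $\m C\m F$, the matrix $\m G_1\m F^\top$ combines the states of the columns of $\m C$ in the same way. We advance them to the left.
\item For $\m W-\m C\m X_v$, the sampler needs the guide only at the cuts $m,\dots,b$. At the cut $m$,
\[
\m\Gamma(\m W-\m C\m X_v)=\m\Gamma\m W-(\m\Gamma\m C)\m K\,\m S^\top\m W .
\]
We compute the $\ell$ full states that represent $\m\Gamma\m W$, and pair them with the columns of $\m C$ to get $\m\Gamma\m C$. We subtract the combinations of the sampled row states with coefficients $(\m\Gamma\m C)\m K$, and advance the differences to the right.
\end{itemize}
Mixing costs $O(I\ell^2MR^p)$ per mode. By Lemma \ref{lem:states}(c,d), one guide therefore costs $\widetilde O((b-a)MI(\ell R^{p-2+\omega}+\ell^2R^p))$.

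(b) {\it Using a guide.} We perform the steps (\ref{step}) for $\widetilde O(R)$ draws together. The first step chooses a member of a stored list. In every later step we advance the factored states of the draws by all values of the index, and pair them with the $\ell$ full states at the new cut. By Lemma \ref{lem:states}(a,d), the batch costs $\widetilde O((b-a)MI\ell R^{p-2+\omega})$. It also produces the factored states of the selected rows or columns. Evaluating the law on a given batch has the same cost. To draw from an average of laws, we choose a component for each draw and afterwards evaluate every component on the whole batch.

(c) {\it Small matrices.} Algorithm \ref{alg1} uses $O(\Lambda^2)$ guides and batches. Each matrix $\m S^\top\m C$ is obtained from Lemma \ref{lem:states}(b), and each of $\m H_u$, $\m F$, $\m K$ then costs $\widetilde O(R^\omega)$.

(d) {\it Sampling from $\m U$.} Let $\m Q_n(i)$ be the slices of the orthonormalized cores, so that $\sum_i\m Q_n(i)^\top\m Q_n(i)=\m I$. For $n=a+1$, the index $i$ is the pair $(\alpha,i_{a+1})$. As in \cite{bharadwaj2024}, start from a uniformly chosen coordinate vector $\m v\in\mathbb R^k$. For $n=m,\dots,a+1$, choose $i$ with probability $\|\m Q_n(i)\m v\|_2^2/\|\m v\|_2^2$ and replace $\m v$ by $\m Q_n(i)\m v$. The probabilities telescope, so the resulting row has law $\rho$. A pass from left to right then gives the selected rows of $\m U$, their probabilities and their factored states. Together with the orthonormalization and the last step of Algorithm \ref{alg2}, this costs $\widetilde O((b-a)MIR^\omega)$.

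(e) {\it The case $b=a+1$.} The matrix $\m W_b$ has size $\widetilde O(IR)\times\widetilde O(R)$. Evaluating it and running the power scheme cost $\widetilde O(MIR^\omega)$.

The recursion has $\lceil\log_2N\rceil+1$ levels, and on each level the lengths $b-a$ sum to at most $N$. Adding (a)--(e) gives (\ref{cost}).
\end{proof}

\section{Theoretical analysis}
\label{sec4}

We use two published results: a matrix Bernstein inequality that does not depend on the ambient dimension, and a gap-free bound for the power scheme.

\begin{theorem}[{see \cite[Theorem 7.7.1]{tropp2015}}]\label{thm:bernstein}
Let $\m Y$ be a finite sum of independent, centered, symmetric random matrices of norm at most $L$. Let $\m V\succeq\E\m Y^2$ and $v=\|\m V\|_2>0$. For $x\geq\sqrt v+L/3$,
\[
\Prob(\lambda_{\max}(\m Y)\geq x)\leq\frac{4\Tr\m V}{v}\exp\Big(\frac{-x^2/2}{v+Lx/3}\Big).
\]
\end{theorem}

\begin{theorem}[{see \cite[Theorem 1]{musco2015}}]\label{thm:power}
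Let $\m W$ have $d$ columns, let $\m\Omega\in\mathbb R^{d\times k}$ be standard Gaussian, and let $0<\gamma<1$. For a suitable $q=O(\gamma^{-1}\log(2d))$, an orthonormal basis $\m Q$ of $(\m W\m W^\top)^q\m W\m\Omega$ satisfies $\|\m W-\m Q\m Q^\top\m W\|_F\leq(1+\gamma)\Delta_{k+1}(\m W)$ with probability at least $99/100$.
\end{theorem}

If $\operatorname{rank}\m W\leq k$, the error in Theorem \ref{thm:power} is zero almost surely.

\subsection{The guided laws}

A guide cannot be expected to estimate all of the exponentially many column norms. The following weaker property is enough.

\begin{definition}
A law $\pi$ {\rm $D$-covers} nonnegative numbers $(a_j)$ if $\sum_j(a_j-D\pi_j)_+\leq D\delta$.
\end{definition}

Four rules follow directly from the definition. Covering is preserved when $D$ is increased or the $a_j$ are decreased. It is preserved when $D$ and the $a_j$ are multiplied by the same positive number. If $\pi$ $D$-covers $(a_j)$ and $D'$-covers $(a_j')$, then it $(D+D')$-covers $(a_j+a_j')$. If one of $n$ laws $D$-covers $(a_j)$, then their average $nD$-covers $(a_j)$.

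By a {\it ratio for $\m G_n$} we mean a variable $\|\m G_n\m Y\|_F^2/\|\m Y\|_F^2$, where $\m Y$ is almost surely nonzero and is determined by $\m G_1,\dots,\m G_{n-1}$. The next moment argument is standard for sketches of this type (cf.\ \cite{ahle2020,cazeaux2026}).

\begin{lemma}\label{lem:ratios}
Let $Z$ be a product of one ratio for each of $\m G_1,\dots,\m G_L$. If $0<\gamma,\delta'\leq1$ and $\ell\geq32L\gamma^{-2}\log(2/\delta')$, then $\Prob(|\log Z|>\gamma)\leq\delta'$. For $\ten E\neq0$, this applies to $Z=w(\emptyset)/\|\ten E\|_F^2$.
\end{lemma}
\begin{proof}
Condition on $\m G_1,\dots,\m G_{n-1}$. By the SVD of $\m Y$, a ratio for $\m G_n$ is a convex combination of variables distributed as $\xi=\chi^2_\ell/\ell$. For an integer $1\leq u\leq\ell/4$,
\[
\E\xi^u=\prod_{i=0}^{u-1}(1+2i/\ell)\leq e^{4u^2/\ell},\qquad
\E\xi^{-u}=\prod_{i=1}^{u}(1-2i/\ell)^{-1}\leq e^{4u^2/\ell}.
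\]
Jensen's inequality and successive conditioning give $\E Z^{\pm u}\leq e^{4Lu^2/\ell}$. Take $u=\lceil2\gamma^{-1}\log(2/\delta')\rceil$, so that $\ell\geq8Lu/\gamma$. By Markov's inequality, each of the two tails has probability at most $e^{4Lu^2/\ell-u\gamma}\leq e^{-u\gamma/2}\leq\delta'/2$.

Finally, for a fixed $\m f\neq\m0$, the vector $\m\Gamma_n\m f$ is obtained by applying $\m G_1\otimes\m I,\ \m G_2\otimes\m I,\dots,\m G_n$ in turn. Hence $\|\m\Gamma_n\m f\|_2^2/\|\m f\|_2^2$ is a product of one ratio for each of $\m G_1,\dots,\m G_n$. The case $n=L$ is the last claim.
\end{proof}

\begin{lemma}\label{lem:guide}
With probability at least $1-\delta$ over the guide, a guided column law of $\m E$ $(2\|\m E\|_F^2)$-covers the squared column norms of $\m E$. The same holds for rows.
\end{lemma}
\begin{proof}
We may assume $\m E\neq\m0$. Fix a column $z$ with $\m f_z\neq\m0$, and let $z_n$ be its suffix at the cut $n$, so that $z_{n_0}=z$ and $z_L=\emptyset$. Since $w^+(z_n)=\|(\m\Gamma_{n-1}\otimes\m I)\m f_{z_n}\|_2^2\geq w(z_{n-1})$, all the numbers below are positive almost surely, and $w(z_n)/w^+(z_n)$ is a ratio for $\m G_n$. Rearranging the product of the step probabilities gives
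\[
\pi_z=\prod_{n=n_0+1}^L\frac{w(z_{n-1})}{w^+(z_n)}=\frac{\|\m f_z\|_2^2}{\|\m E\|_F^2}\cdot\frac{Z_z}{Z},
\]
where
\[
Z_z=\frac{w(z)}{\|\m f_z\|_2^2}\prod_{n=n_0+1}^L\frac{w(z_n)}{w^+(z_n)},\qquad Z=\frac{w(\emptyset)}{\|\m E\|_F^2}.
\]
Each of $Z_z$ and $Z$ is a product of one ratio for each $\m G_n$. For $c_1$ large, Lemma \ref{lem:ratios} applies to both with $\gamma=\frac12\log2$ and $\delta'=\delta^2/2$. Thus $\Prob(Z_z/Z<1/2)\leq\delta^2$, and
\[
\E\sum_z\big(\|\m f_z\|_2^2-2\|\m E\|_F^2\pi_z\big)_+\leq\delta^2\|\m E\|_F^2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $D\geq1$ and $0<\gamma\leq1/2$, and suppose that $\pi$ $D$-covers the scores $\tau_j(\m W,\lambda)$. Let $\m T$ have size $s\geq s(D,\gamma)$ and be drawn from $\pi$. With probability at least $1-3D\delta/\gamma$,
\begin{equation}\label{spectral}
(1-\gamma)(\m W\m W^\top+\lambda\m I)\preceq\m W\m T\m T^\top\m W^\top+\lambda\m I\preceq(1+\gamma)(\m W\m W^\top+\lambda\m I).
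\end{equation}
\end{lemma}
\begin{proof}
We may assume $D\delta\leq\gamma/2$. Put $\m y_j=(\m W\m W^\top+\lambda\m I)^{-1/2}\m w_j$, so that $\|\m y_j\|_2^2=\tau_j$ and $\sum_j\m y_j\m y_j^\top\preceq\m I$. We must show that the sampled version of this sum is within $\gamma$ of it in the spectral norm. Let $\phi_j=\min\{1,D\pi_j/\tau_j\}$, with $\phi_j=1$ if $\tau_j=0$. Split each term into $\phi_j\m y_j\m y_j^\top$ and $(1-\phi_j)\m y_j\m y_j^\top$.

The second parts sum to a positive semidefinite matrix of trace $\sum_j(\tau_j-D\pi_j)_+\leq D\delta$. Their sampled version is positive semidefinite and has expected trace at most $D\delta$. Except with probability $2D\delta/\gamma$, both matrices have norm at most $\gamma/2$, and then so does their difference.

The first parts sum to a matrix $\overline{\m Y}\preceq\m I$ with $\Tr\overline{\m Y}\leq D$. Their sampled version has mean $\overline{\m Y}$, and it is a sum of $s$ independent positive semidefinite matrices of norm at most $D/s$. Its variance is therefore bounded by $\m V=(D/s)(\overline{\m Y}+\m e_1\m e_1^\top)$. Here $D/s\leq v\leq2D/s$ and $\Tr\m V/v\leq D+1$. Apply Theorem \ref{thm:bernstein} with both signs, $L=D/s$ and $x=\gamma/2$. The condition on $x$ holds because $s\geq18D/\gamma^2$. The deviation exceeds $\gamma/2$ with probability at most $8(D+1)\exp(-\gamma^2s/(18D))\leq\delta$.
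\end{proof}

\subsection{The case of Algorithm \ref{alg1}}

\begin{lemma}\label{lem:regression}
Let $\psi(\m X)=\|\m W-\m C\m X\|_F^2+\lambda\|\m X\|_F^2$, with minimizer $\m X_*$. Let $\psi_{\m S}(\m X)=\|\m S^\top(\m W-\m C\m X)\|_F^2+\lambda\|\m X\|_F^2$, with minimizer $\m X_{\m S}$. If
\[
\m C^\top\m S\m S^\top\m C+\lambda\m I\succeq\tfrac12(\m C^\top\m C+\lambda\m I)
\quad\text{and}\quad\psi_{\m S}(\m X_*)\leq2\psi(\m X_*),
\]
then $\psi(\m X_{\m S})\leq5\psi(\m X_*)$.
\end{lemma}
\begin{proof}
Put $\m Y=\m X_{\m S}-\m X_*$. Expanding each quadratic about its minimizer gives
\begin{align*}
\psi(\m X_{\m S})-\psi(\m X_*)&=\Tr\m Y^\top(\m C^\top\m C+\lambda\m I)\m Y
\leq2\Tr\m Y^\top(\m C^\top\m S\m S^\top\m C+\lambda\m I)\m Y\\
&=2\big(\psi_{\m S}(\m X_*)-\psi_{\m S}(\m X_{\m S})\big)\leq4\psi(\m X_*).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:columns}
The output of Algorithm {\rm\ref{alg1}} satisfies $\E\,\m T\m T^\top\preceq\m I$. With probability at least $1-\zeta$, every orthogonal projector $\m P$ of rank at most $R$ satisfies
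\begin{equation}\label{pcp}
\|(\m I-\m P)\m W\|_F^2\leq(1+\theta)\|(\m I-\m P)\m W\m T\|_F^2+\zeta\|\m W\|_F^2 .
\end{equation}
\end{theorem}
\begin{proof}
The first claim follows from (\ref{unbiased}) by conditioning on the final law. For the second, assume $\m W\neq\m0$. Each guide and each sample uses new randomness, so the preceding lemmas apply conditionally on the past. We assume that each application succeeds, and add up the failure probabilities in Step 4.

By Lemma \ref{lem:ratios}, $2\|\m W\|_F^2\leq\lambda_0\leq8\|\m W\|_F^2$. Write $\Delta=\Delta_{R+1}(\m W)$, and let $t_*$ be the largest integer $t$ with
\[
R\lambda_t\geq\max\{\Delta^2,\zeta\|\m W\|_F^2\}.
\]
Then $0\leq t_*\leq\bar t$. We prove by induction, for $t\leq t_*$, that
\begin{equation}\label{outer}
\tfrac12(\m W\m W^\top+\lambda_t\m I)\preceq\m C_t\m C_t^\top+\lambda_t\m I\preceq\tfrac32(\m W\m W^\top+\lambda_t\m I)
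\end{equation}
and that $\pi^{(t)}$ $(240\nu R)$-covers the scores $\tau_j(\m W,\lambda_{t+1})$. Nothing is required of the later stages, so the algorithm does not need to know $t_*$.

For $t=0$, (\ref{outer}) holds because $\m W\m W^\top\preceq\lambda_0\m I$. Suppose that it holds for some $t\leq t_*$, and write $\m C=\m C_t$.

{\it Step 1: the inner loop.} We claim that, for $0\leq u\leq t$,
\begin{equation}\label{inner}
\tfrac12(\m C^\top\m C+\lambda_u\m I)\preceq\m H_u\preceq\tfrac32(\m C^\top\m C+\lambda_u\m I).
\end{equation}
If $t=0$, then $\m C=\m0$. If $t\geq1$, then (\ref{outer}) gives $\|\m C\|_2^2\leq\frac32\|\m W\|_2^2+\frac12\lambda_t\leq\lambda_0$. In both cases (\ref{inner}) holds for $u=0$.

Assume it for $u$. Let $\m c_i^\top$ be the rows of $\m C$, so that $a_i=\m c_i^\top\m H_u^{-1}\m c_i$ are the squared row norms of $\m C\m F$. Since $\m C$ has at most $s_1$ columns, (\ref{inner}) and (\ref{scores}) give
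\[
\sum_ia_i\leq2s_1,\qquad\tau_i(\m C^\top,\lambda_u)\leq\tau_i(\m C^\top,\lambda_{u+1})\leq3a_i .
\]
By Lemma \ref{lem:guide}, $\rho_u$ $(12s_1)$-covers the scores of $\m C^\top$ at both $\lambda_u$ and $\lambda_{u+1}$. Lemma \ref{lem:sampling} now gives (\ref{inner}) for $u+1$. For $u=t$, it also shows that each of the $\nu$ further samples from $\rho_t$ satisfies the first hypothesis of Lemma \ref{lem:regression} with $\lambda=\lambda_t$.

{\it Step 2: the next column sample.} Let $\psi$ be as in Lemma \ref{lem:regression}, with $\lambda=\lambda_t$. By (\ref{ridge}), (\ref{outer}), (\ref{scores}) and $t\leq t_*$,
\[
\psi(\m X_*)=\lambda_t\sum_j\m w_j^\top(\m C\m C^\top+\lambda_t\m I)^{-1}\m w_j\leq2\lambda_t\sum_j\tau_j(\m W,\lambda_t)\leq4R\lambda_t .
\]
By (\ref{unbiased}) and Markov's inequality, each of the $\nu$ samples satisfies the second hypothesis of Lemma \ref{lem:regression} with probability at least $1/2$. They are independent given $\rho_t$. Hence, except with probability $2^{-\nu}\leq\delta$, some $v$ has $\psi(\m X_v)\leq20R\lambda_t$.

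Let $\m x_j$ be the columns of this $\m X_v$. By (\ref{scores}), (\ref{outer}) and (\ref{ridge}),
\[
\tau_j(\m W,\lambda_{t+1})\leq3\,\m w_j^\top(\m C\m C^\top+\lambda_t\m I)^{-1}\m w_j\leq3\big(\|\m x_j\|_2^2+\lambda_t^{-1}\|\m w_j-\m C\m x_j\|_2^2\big).
\]
Apply Lemma \ref{lem:guide} to $\m X_v$ and to $\m W-\m C\m X_v$. By the rules for covering, $\pi^{(t)}$ covers these scores with the constant
\[
3\cdot2\nu\cdot2\,\psi(\m X_v)/\lambda_t\leq240\nu R .
\]
Lemma \ref{lem:sampling} gives (\ref{outer}) for $t+1$, which completes the induction.

{\it Step 3: projection costs.} This step follows the approach of \cite{cohen2017}. Put $\lambda=\lambda_{t_*+1}$ and $\gamma=\theta/12$, so that
\begin{equation}\label{lambda}
R\lambda\leq\Delta^2+\zeta\|\m W\|_F^2 .
\end{equation}
The final law $(240\nu R(\bar t+1))$-covers the scores $\tau_j(\m W,\lambda)$, so the output satisfies (\ref{spectral}). With $\m\Xi=\m W\m T\m T^\top\m W^\top-\m W\m W^\top$, every orthogonal projector $\m\Pi$ then has
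\begin{equation}\label{lowrank}
|\Tr\m\Pi\m\Xi|\leq\gamma\big(\|\m\Pi\m W\|_F^2+\lambda\operatorname{rank}\m\Pi\big).
\end{equation}

Let $\m P_*$ project onto the leading $\min\{R,\operatorname{rank}\m W\}$ left singular vectors of $\m W$, and put $g_j=\|(\m I-\m P_*)\m w_j\|_2$. Then $\sum_jg_j^2=\Delta^2$ and
\[
g_j^2\leq(\sigma_{R+1}(\m W)^2+\lambda)\,\tau_j(\m W,\lambda)\leq(\Delta^2+\lambda)\,\tau_j(\m W,\lambda).
\]
So the ridge leverage scores $g_j^2/(\Delta^2+\lambda)$ of the one-row matrix $(g_j)$ are covered as well. Lemma \ref{lem:sampling}, applied to this matrix, gives
\begin{equation}\label{tail}
|\Tr(\m I-\m P_*)\m\Xi|\leq\gamma(\Delta^2+\lambda).
\end{equation}

Now let $\m P$ have rank at most $R$, and put $e^2=\|(\m I-\m P)\m W\|_F^2\geq\Delta^2$. Let $\m P'$ project onto the sum of the ranges of $\m P$ and $\m P_*$. Then
\[
\m I-\m P=(\m I-\m P_*)-(\m P'-\m P_*)+(\m P'-\m P).
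\]
The last two brackets are projectors of rank at most $R$, dominated by $\m I-\m P_*$ and $\m I-\m P$, respectively. From (\ref{lowrank}), (\ref{tail}) and (\ref{lambda}),
\[
|\Tr(\m I-\m P)\m\Xi|\leq\gamma\big(e^2+2\Delta^2+3R\lambda\big)\leq\gamma\big(6e^2+3\zeta\|\m W\|_F^2\big).
\]
Thus $(1-\theta/2)e^2\leq\|(\m I-\m P)\m W\m T\|_F^2+(\theta/4)\zeta\|\m W\|_F^2$, which implies (\ref{pcp}).

{\it Step 4: the failure probability.} We used $O(\Lambda^2)$ events. Every application of Lemma \ref{lem:sampling} had $D=O(R\Lambda^2)$ and $\gamma\geq\theta/12$. The total failure probability is therefore $O(\Lambda^4R\delta/\theta)$. Since $\delta=(\theta\zeta/R)^{c_0}$ and $\Lambda=\log(1/\delta)$, this is at most $\zeta$ when $c_0$ is large.
\end{proof}

\subsection{The case of Algorithm \ref{alg2}}

\begin{lemma}\label{lem:split}
For a fixed block with $b-a\geq2$, the output of Algorithm {\rm\ref{alg2}} satisfies
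\[
\E\|\ten W-\ten B\|_F^2\leq(1+4\theta)\big(\E\|\m W\m T-\m B_L\|_F^2+\E\|\m S^\top\m W-\m B_R\|_F^2\big)+4\zeta\|\ten W\|_F^2 .
\]
\end{lemma}
\begin{proof}
Put $\m E=(\m I-\m U\m U^\top)\m W$. The range of $\m U$ contains that of $\m B_L$, so $\|(\m I-\m U\m U^\top)\m W\m T\|_F\leq\|\m W\m T-\m B_L\|_F$. The bound (\ref{pcp}) holds for all projectors at once, so it applies to $\m U\m U^\top$ although $\m U$ depends on $\m T$. When it fails, we use $\|\m E\|_F\leq\|\m W\|_F$. Hence
\begin{equation}\label{left}
\E\|\m E\|_F^2\leq(1+\theta)\E\|\m W\m T-\m B_L\|_F^2+2\zeta\|\m W\|_F^2 .
\end{equation}

Now condition on $\m U$. The law $\rho$ $R$-covers the scores $\tau_i(\m U^\top,1)=\|\m U(i,:)\|_2^2/2$. Lemma \ref{lem:sampling} with $\gamma=\theta/3$ gives $\|\m U^\top\m S\m S^\top\m U-\m I\|_2\leq2\theta/3$, except with probability $9R\delta/\theta\leq\zeta$. So the test in the last step fails with probability at most $\zeta$, and this event contributes at most $\zeta\|\m W\|_F^2$ to the expected squared error.

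The matrix $\m U^\top\m S\m S^\top\m E$ is the average of $s_3$ independent copies of $\m U(i,:)^\top\m E(i,:)/\rho_i$, with $i$ drawn from $\rho$. Each copy has mean $\m U^\top\m E=\m0$ and expected squared norm at most $k\|\m E\|_F^2$. Therefore
\begin{equation}\label{amm}
\E\big[\|\m U^\top\m S\m S^\top\m E\|_F^2\,\big|\,\m U\big]\leq\frac{k}{s_3}\|\m E\|_F^2\leq\theta^2\|\m E\|_F^2 .
\end{equation}

Suppose that the test succeeds, and put $\m Y=(\m S^\top\m U)^\dagger=(\m U^\top\m S\m S^\top\m U)^{-1}\m U^\top\m S$. Then $\m Y\m S^\top\m U=\m I$ and $\|\m Y\|_2^2\leq(1-\theta)^{-1}$. Moreover,
\[
\m W-\m U\m Y\m B_R=\m E+\m U\big[\m Y(\m S^\top\m W-\m B_R)-\m Y\m S^\top\m E\big].
\]
The two terms on the right are orthogonal. Using $(x+y)^2\leq(1+\theta)x^2+(1+\theta^{-1})y^2$, we obtain
\[
\|\m W-\m U\m Y\m B_R\|_F^2\leq\|\m E\|_F^2+\frac{1+\theta}{1-\theta}\|\m S^\top\m W-\m B_R\|_F^2+\frac{1+\theta^{-1}}{(1-\theta)^2}\|\m U^\top\m S\m S^\top\m E\|_F^2 .
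\]
Take expectations, and use (\ref{amm}) and $\theta\leq1/32$:
\[
\E\|\ten W-\ten B\|_F^2\leq(1+2\theta)\E\|\m E\|_F^2+(1+3\theta)\E\|\m S^\top\m W-\m B_R\|_F^2+\zeta\|\m W\|_F^2 .
\]
Substituting (\ref{left}) proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
For every input of Problem {\rm\ref{prob1}}, Algorithm {\rm\ref{alg2}} returns a tensor $\ten B$ of TT-rank at most $\{\mu_1,\dots,\mu_{N-1}\}$ that satisfies {\rm(\ref{main})}. In particular,
\[
\E\|\ten A-\ten B\|_F^2\leq(1+\eta)(N-1)\|\ten A-\ten A_{\rm best}\|_F^2+\epsilon^2\|\ten A\|_F^2 .
\]
\end{theorem}
\begin{proof}
For a block on $(a,b]$, put $\Phi(\ten W)=\sum_{n=a+1}^b\Delta_{\mu_n+1}(\m W_n)^2$. We show by induction on $h$ that, whenever $b-a\leq2^h$,
\begin{equation}\label{induction}
\E\|\ten W-\ten B\|_F^2\leq(1+4\theta)^{h+1}\Big(\Phi(\ten W)+4\big(2(b-a)-1\big)\zeta\|\ten W\|_F^2\Big).
\end{equation}
If $b-a=1$, then by Theorem \ref{thm:power} the squared error is at most $(1+\theta/3)^2\Phi(\ten W)$ with probability at least $1-\zeta$. It never exceeds $\|\ten W\|_F^2$. So (\ref{induction}) holds for all $h\geq0$.

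Let $b-a\geq2$. For $a<n\leq m$, the unfolding of the block $\m W\m T$ at the cut $n$ is $\m W_n(\m I\otimes\m T)$. If $\m W_n'$ is a best approximation of $\m W_n$ of rank at most $\mu_n$, then $\E\,\m T\m T^\top\preceq\m I$ gives
\[
\E\,\Delta_{\mu_n+1}\big(\m W_n(\m I\otimes\m T)\big)^2\leq\E\|(\m W_n-\m W_n')(\m I\otimes\m T)\|_F^2\leq\Delta_{\mu_n+1}(\m W_n)^2 .
\]
For $m<n\leq b$, the same argument applies to $(\m S^\top\otimes\m I)\m W_n$. Consequently,
\[
\E\Phi(\m W\m T)+\E\Phi(\m S^\top\m W)\leq\Phi(\ten W).
\]
Likewise, $\E\|\m W\m T\|_F^2$ and $\E\|\m S^\top\m W\|_F^2$ are at most $\|\ten W\|_F^2$. Both halves have length at most $2^{h-1}$. Apply the induction hypothesis to each half, conditionally on its block, and insert the results into Lemma \ref{lem:split}. Since
\[
(2(m-a)-1)+(2(b-m)-1)+1=2(b-a)-1,
\]
we obtain (\ref{induction}).

Finally take $\ten W=\ten A$ and $h=\lceil\log_2N\rceil$. The term $n=N$ of $\Phi(\ten A)$ vanishes, because that unfolding has one column. Also $(1+4\theta)^{h+1}\leq e^{\eta/2}\leq1+\eta$ and $8(1+\eta)N\zeta\leq\epsilon^2$. This proves (\ref{main}), and the last claim follows from (\ref{quasi}).
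\end{proof}

\begin{remark}
The additive term in {\rm(\ref{main})} is measured against $\|\ten A\|_F$, not against the norms of the factors. The guarantee therefore remains meaningful when the factors have almost disjoint supports, or when the terms in {\rm(\ref{input})} almost cancel.
\end{remark}

\subsection{Comparison with the existing algorithms}

Table \ref{tab1} compares the costs for one product of two factors. For fixed $\eta$ and up to logarithmic factors, Algorithm \ref{alg2} saves a factor $R$ over the sketch of \cite{cazeaux2026}, and it returns the prescribed TT-rank directly. Against the Khatri--Rao sketch it saves a factor $R/N$ and avoids the exponential worst-case loss.

\begin{table}[htb]
\centering\small
\begin{tabular}{l|l|l}
Method & Operations & Worst-case accuracy\\
\hline
Explicit product and rounding \cite{oseledets2011} & $O(NIR^6)$ & TT-SVD bound\\
Structured Gram matrices & $O(NIR^5)$ & TT-SVD bound\\
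Khatri--Rao sketch \cite{aldaas2025,che2024} & $O(NIR^4)$ & loss exponential in $N$\\
TTStack sketch \cite{cazeaux2026} & $O(N^2IR^4)$ for the sketch & quasi-optimal, enlarged ranks\\
Interpolation \cite{meng2026,ritter2026} & cubic in $R$ per sweep & no bound known to us\\
Algorithm \ref{alg2} & $\widetilde O(N^2IR^3)$ & (\ref{main})
\end{tabular}
\caption{Rounding $\ten X*\ten Y$, with input and target ranks at most $R$, $N\leq R$ and $\omega=3$. The sketches are assumed to be shared between the cuts.}
\label{tab1}
\end{table}

\section{A randomized algorithm for the fixed precision problem}
\label{sec5}

The greedy rank selection in \cite{che2024} chooses ranks from the singular value tails of all the unfoldings. We use the same tails as a benchmark, without computing them. For $\ten A\neq0$, let $r_\epsilon$ be the least positive integer $r$ with
\[
\sum_{n=1}^{N-1}\Delta_{r+1}(\m A_{([n])})^2\leq(1-\eta)\epsilon^2\|\ten A\|_F^2 .
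\]

\begin{theorem}\label{thm:precision}
Let $\ten A\neq0$ be as in {\rm(\ref{input})}, and let $0<\eta,\epsilon,\delta_0\leq1/2$. There is an algorithm, which does not need $r_\epsilon$ as an input, for which the following holds with probability at least $1-\delta_0$. It returns $\ten B$ with all TT-ranks at most $r_\epsilon$ and $\|\ten A-\ten B\|_F\leq\epsilon\|\ten A\|_F$. Its cost is of the form {\rm(\ref{cost})}, with $R$ replaced by $R'=\max\{R,r_\epsilon\}$ and $\kappa$ by $\eta^{-1}\log(NR'/(\eta\epsilon\delta_0))$.
\end{theorem}
\begin{proof}
A {\it trial at rank $r$} runs Algorithm \ref{alg2} with all $\mu_n=r$, with rank bound $\max\{R,r\}$, and with $\eta/4$ and $\epsilon\sqrt\eta/2$ in place of $\eta$ and $\epsilon$. It then computes guided estimates of $\|\ten A-\ten B\|_F^2$ and $\|\ten A\|_F^2$. It accepts $\ten B$ if their quotient is at most $e^{-\eta/8}\epsilon^2$.

The tensor $\ten A-\ten B$ has the form (\ref{input}) with $M+1$ terms. By Lemma \ref{lem:ratios}, guides with $\ell=O(N\eta^{-2}\log(2/\delta'))$ make both estimates correct within a factor $e^{\eta/16}$, except with probability $\delta'$. Their cost is given by part (a) of the proof of Theorem \ref{thm:cost}. When the estimates are correct, an accepted $\ten B$ meets the tolerance. Conversely, $\ten B$ is then accepted whenever
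\begin{equation}\label{accept}
\|\ten A-\ten B\|_F^2\leq(1-\eta/4)\epsilon^2\|\ten A\|_F^2 .
\end{equation}
For $r\geq r_\epsilon$, Theorem \ref{thm:main} gives $\E\|\ten A-\ten B\|_F^2\leq(1-\eta/2)\epsilon^2\|\ten A\|_F^2$. By Markov's inequality, (\ref{accept}) holds with probability at least $\eta/4$.

A {\it test} of a rank consists of independent trials, and it passes if one of them accepts. For the $j$-th test, use $O(\eta^{-1}\log(2j/\delta_0))$ trials and choose $\delta'$ so that, with probability at least $1-\delta_0/(2j^2)$, all its estimates are correct and the test passes if $r\geq r_\epsilon$. With probability at least $1-\delta_0$, all tests behave in this way.

Test $r=1,2,4,\dots$ until a test passes. If this happens for $r=1$, return the accepted tensor. Otherwise, bisect between a failed rank and a passed rank until they are consecutive, and return the tensor accepted at the passed rank. Every failed rank is less than $r_\epsilon$, so the returned rank is at most $r_\epsilon$. There are $O(\log(2r_\epsilon))$ tests, all at ranks below $2r_\epsilon$, which gives the stated cost.
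\end{proof}

\section{Conditional lower bounds}
\label{sec6}

We now show that the exponent of $R$ is forced, under standard hypotheses, by a very special case.

\begin{problem}\label{prob2}
We are given $p$ tensor trains of order $N$, with mode sizes at most $p$, ranks at most $R$ and core entries in $\{0,1\}$. Their Hadamard product $\ten A$ is promised to be a nonzero tensor of rank one. With probability at least $2/3$, return a rank-one tensor train $\ten B$ with $\|\ten A-\ten B\|_F\leq\|\ten A\|_F/(2\sqrt p)$.
\end{problem}

By Theorem \ref{thm:main} and Markov's inequality, Algorithm \ref{alg2} solves this problem with $\mu_n=1$, $\eta=1/2$ and $\epsilon=1/(4\sqrt p)$.

We reduce two problems to it. The $k$-clique problem asks whether a graph on $n$ vertices has $k$ pairwise adjacent vertices. The $p$-orthogonal vectors problem gives $p$ sets of $R$ vectors in $\{0,1\}^d$. It asks whether one vector can be chosen from each set so that in every coordinate some chosen vector is zero.

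The encodings adapt ideas from lower bounds for parsing and for the intersection of automata (cf.\ \cite{abboud2018,chistikov2026,oliveira2020}). The rank-one promise is obtained by isolation, in the spirit of \cite{valiant1986}.

\begin{lemma}\label{lem:isolate}
Let $\mathcal S\subseteq\{1,\dots,n\}^k$ be nonempty, and let $L=\lceil\log_2n\rceil+1$. Independently for each $i$, choose $a_i$ uniformly from $\{1,\dots,L\}$, and let $V_i$ contain each element independently with probability $2^{-a_i}$. With probability at least $(8L)^{-k}$, exactly one member of $\mathcal S$ lies in $V_1\times\dots\times V_k$.
\end{lemma}
\begin{proof}
Suppose that the first coordinate takes $z$ values on $\mathcal S$. With probability $1/L$ we have $a_1=\lceil\log_2z\rceil+1$, and then $x=z2^{-a_1}\in(1/4,1/2]$. In that case $V_1$ contains exactly one of the $z$ values with probability at least $x(1-x)\geq1/8$. Restrict $\mathcal S$ to that value, and repeat the argument with the next coordinate.
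\end{proof}

\begin{theorem}\label{thm:lower}
Fix $p\geq2$ and $\gamma\geq2$, and suppose that Problem {\rm\ref{prob2}} can be solved in time $R^\gamma N^{O(1)}$. Then there are bounded-error randomized algorithms
\begin{enumerate}
\item[{\rm(a)}] for the $k$-clique problem in time $n^{\gamma(g+1)}(\log n)^{O(1)}$, for every fixed $g\geq1$ and $k=(p+1)g$;
\item[{\rm(b)}] for the $p$-orthogonal vectors problem in time $R^\gamma(d\log R)^{O(1)}$.
\end{enumerate}
The reductions do not use fast matrix multiplication.
\end{theorem}
\begin{proof}
We first note that a solution of Problem \ref{prob2} locates a nonzero entry. Write $\ten A=\m a_1\otimes\dots\otimes\m a_N$ and $\ten B=\m b_1\otimes\dots\otimes\m b_N$, and let $i_t$ maximize $|\m b_t(i)|$. If $\m a_t(i_t)=0$, then $\ten A$ vanishes on a slice that carries at least a fraction $1/p$ of $\|\ten B\|_F^2$. Since $\|\ten B\|_F>\|\ten A\|_F/2$, this would give
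\[
\|\ten A-\ten B\|_F\geq\|\ten B\|_F/\sqrt p>\|\ten A\|_F/(2\sqrt p),
\]
a contradiction. Hence $\ten A(i_1,\dots,i_N)\neq0$.

In both reductions we draw sets $V_i$ as in Lemma \ref{lem:isolate}. We build a product $\ten A$ that is zero if no solution survives, and is nonzero of rank one if exactly one survives. We run the assumed algorithm up to its time bound, and evaluate $\ten A$ at the resulting index in $O(NR^2)$ operations. We answer yes only if this entry is nonzero, so a positive answer is always correct. By Lemma \ref{lem:isolate}, polylogarithmically many repetitions suffice.

(a) By adding isolated vertices, assume that $n$ is a power of two. Index the tensors by $k$-tuples of vertices $(v_1,\dots,v_k)$, written in binary, so that $N=k\log_2n$. Split the positions $1,\dots,k$ into consecutive groups $J_0,\dots,J_p$ of size $g$. Define tensors with entries in $\{0,1\}$ as follows.
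\begin{itemize}
\item $\ten X_1$ equals one if $v_i\in V_i$ for all $i\in J_0\cup J_1$ and these $2g$ vertices are pairwise adjacent.
\item For $2\leq j\leq p$, $\ten X_j$ equals one if, for every $i\in J_j$, the vertex $v_i$ lies in $V_i$ and is adjacent to all $v_{i'}$ with $i'\neq i$.
\end{itemize}
Their product is the indicator of the $k$-cliques in $V_1\times\dots\times V_k$.

Each $\ten X_j$ counts the accepting paths of a layered automaton that reads the $N$ bits. Its state holds at most $g$ vertices and the bits already read of the current vertex. The automaton for $\ten X_1$ stores the vertices in $J_0$ as it reads them. It then moves to any $g$-tuple that satisfies the condition together with them, forgets $J_0$, and checks that the vertices in $J_1$ spell this tuple. The automaton for $\ten X_j$, $j\geq2$, guesses the vertices in $J_j$ at the start, within their sets $V_i$. It checks the required adjacencies after each vertex, and checks the guess when $J_j$ is read.

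Every input has at most one accepting path, so the $0$--$1$ transition matrices are TT cores for $\ten X_j$. Their ranks are at most $R=n^{g+1}$, and they can be written down in time $R^2(\log n)^{O(1)}$. This proves (a).

(b) Let $V_j$ be the surviving part of the $j$-th set. Take $N=d$ and all mode sizes equal to $p$. With $[\,\cdot\,]$ denoting an indicator, put
\[
\ten X_j(i_1,\dots,i_d)=\sum_{\m x\in V_j}\prod_{t=1}^d[\,i_t\neq j\ \text{or}\ x_t=0\,].
\]
This is a sum of at most $R$ rank-one tensors, so it has $0$--$1$ cores with ranks at most $R$. The product is
\[
\ten A(i_1,\dots,i_d)=\sum_{\m x^{(1)}\in V_1,\dots,\m x^{(p)}\in V_p}\ \prod_{t=1}^d[\,x^{(i_t)}_t=0\,].
\]
The term belonging to a tuple is a nonzero rank-one tensor if the tuple is a solution, and is zero otherwise. This proves (b).
\end{proof}

Let $\omega_0$ be the infimum of the exponents of matrix multiplication. We use three hypotheses, all for randomized algorithms (see \cite{abboud2018,williams2018}).
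\begin{itemize}
\item The {\it clique hypothesis}: there is no $c>0$ for which the $k$-clique problem can be solved in time $O(n^{(\omega_0/3-c)k})$ for arbitrarily large $k$.
\item The {\it combinatorial clique hypothesis}: the same statement with $O(n^{(1-c)k})$, for combinatorial algorithms. As is customary, this term informally excludes fast matrix multiplication.
\item The {\it strong exponential time hypothesis}. It implies that, for all $p\geq2$ and $c>0$, the $p$-orthogonal vectors problem cannot be solved in time $R^{p-c}d^{O(1)}$.
\end{itemize}
The reductions are valid both on a word RAM and in our arithmetic model. Each hypothesis is to be read in the model of the algorithm under consideration.

\begin{corollary}\label{cor:lower}
Suppose that Problem {\rm\ref{prob2}} is solved in time $R^\gamma N^{O(1)}$, where $\gamma\geq2$ to account for reading the cores.
\begin{enumerate}
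\item[{\rm(a)}] If the algorithm is combinatorial, the combinatorial clique hypothesis implies $\gamma\geq p+1$.
\item[{\rm(b)}] If $p=2$, the clique hypothesis implies $\gamma\geq\omega_0$.
\item[{\rm(c)}] The strong exponential time hypothesis implies $\gamma\geq p$.
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem \ref{thm:lower}(a), $\gamma(g+1)/k\to\gamma/(p+1)$ as $g\to\infty$. This gives (a) and (b). Part (c) follows from Theorem \ref{thm:lower}(b).
\end{proof}

Parts (a) and (b) match Theorem \ref{thm:cost} with $\omega=3$ and with $\omega$ close to $\omega_0$, respectively. By part (c), under the strong exponential time hypothesis, a method that is cubic in $R$ and polynomial in $N$ cannot be reliable for all products of four tensor trains, even when the answer has rank one.

\section{Conclusions}
\label{sec7}

The Hadamard product of two tensor trains, and any sum of such products, can be rounded in time nearly cubic in the largest input or target rank. The expected squared error is the TT-SVD bound, up to a factor $1+\eta$ and an additive term whose size enters the cost only through its logarithm. For $p$ factors, classical matrix multiplication gives the exponent $p+1$, which is optimal for combinatorial algorithms under the combinatorial clique hypothesis.

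These results concern operation counts in exact arithmetic. Our constants and logarithmic factors are large, and we make no claim about floating point stability or about practical speed relative to \cite{meng2026,ritter2026}. We do not know whether the factor $N^2$ can be reduced to $N$ while keeping the cost nearly cubic in $R$. Another open question is whether the product of a TT matrix and a TT vector, both of rank $R$, can be rounded reliably in nearly cubic time. In that problem the state of a single multi-index no longer factors, so Lemma \ref{lem:states}(a) is not available.

\end{document}
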